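# A Square-Root Batch-Size Threshold for Stochastic Spectral Descent on Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Spectral Descent (SSD) trains a Restricted Boltzmann Machine (RBM) by orthogonalizing the difference between a model mini-batch and a data mini-batch. If the data come from an RBM, the two batches are exchangeable at the true weights, so these weights are an equilibrium for every batch size $B$. We ask whether this equilibrium attracts. For a fixed number of hidden units and Fisher information bounded below, we prove that it does once $B$ exceeds a constant times $\sqrt M$, where $M$ is the number of visible units. This order is sharp. Below it, there are machines with three hidden units on which SSD, started arbitrarily near the truth, nearly erases one of eight equally likely patterns and raises the loss by order $M/B^2$. This happens with unlimited data, exact sampling and vanishing step-sizes.

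## 1 Introduction

Orthogonalized gradients are now a standard tool for training matrix parameters. Carlson, Cevher and Carin [2015] proposed them for RBMs under the name Stochastic Spectral Descent. They derived the update from a deterministic bound, applied it to mini-batch estimates, and left convergence unproved. Their discussion of the estimation error treats it as Gaussian, and their default batch size is twice the number of hidden units.

A nonlinear function of an unbiased gradient is usually biased, and this moves the fixed point of an algorithm. The RBM gradient has a property that prevents this. It is a difference of two sample averages, and the two samples have the same law when the model equals the data distribution. The noise is then exactly symmetric, and the expected update is exactly zero. *This paper determines how large the batch must be for this equilibrium to attract.*

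The answer involves the visible layer, even though the rank of the gradient is limited by the hidden layer. With $J$ hidden units and Fisher information at least $\lambda$, a batch of size $\mathrm{poly}(J/\lambda)\sqrt M$ gives local convergence to the exact weights. Neither momentum nor a growing batch is needed. The proof bounds the bias of the update by the current Hellinger distance to the data, so the bias disappears as learning proceeds.

Our main result is that $\sqrt M$ cannot be improved, and that the failure is severe. With a smaller batch the true weights can repel, and SSD can drive the probability of a pattern from $1/8$ down to $\exp(-cM/B^2)$. In the same small-step limit, stochastic gradient descent never increases the loss.

## 2 Preliminaries and Model Definitions

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{S_p}$ for the Schatten norms. If $G=U\Sigma V^T$ is a compact singular value decomposition of an $M\times J$ matrix, the *sharp* operator is $G^\#=\|G\|_{S_1}UV^T$. It is odd and homogeneous of degree one, it is a subgradient of $\frac12\|G\|_{S_1}^2$, and $\|G^\#\|\le J\|G\|$. For $G$ of full column rank,

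$$G^\#=G\,\mathcal P(G^TG),\qquad \mathcal P(N)=\mathrm{tr}(N^{1/2})\,N^{-1/2}.$$

The letters $c,C$ denote positive absolute constants, and $K$ denotes a constant of the form $(CJ/\lambda)^C$. Their values may change from line to line.

### 2.2 Restricted Boltzmann Machines

An RBM is the law

$$p_W(v,h)\propto\exp(\boldsymbol c^Tv+\boldsymbol b^Th+v^TWh),\qquad v\in\{0,1\}^M,\quad h\in\{0,1\}^J .$$

To isolate the spectral step, we hold the biases fixed and learn $W$. The loss and the Hellinger distance compare visible marginals:

$$F(W)=\mathrm{KL}(p_{\rm data}\,\|\,p_W),\qquad H(W)=\|\sqrt{p_{\rm data}}-\sqrt{p_W}\|.$$

They satisfy $H^2\le\min(2,F)$. If $p_{\rm data}=p_{W^*}$, the Hessian of $F$ at $W^*$ is the Fisher information $\mathcal I^*=\mathrm{Cov}(\mathbb E[vh^T\mid v])$.

### 2.3 Stochastic Spectral Descent

Draw $(v,h)\sim p_W$. Independently draw $v'\sim p_{\rm data}$ and $h'\sim p_W(\cdot\mid v')$. Then

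$$Y=vh^T-v'h'^T$$

has mean $\nabla F(W)$. With $G$ the average of $B$ independent copies of $Y$, SSD and its small-step limit, the *mean flow*, are

$$W_{k+1}=W_k-\alpha_kG_k^\#,\qquad \dot W=-\mathbb E\,G^\# .$$

The matrix $G$ takes finitely many values, with probabilities analytic in $W$, so the mean flow is analytic. If $p_{\rm data}=p_{W^*}$, then $G$ and $-G$ have the same law at $W^*$, and $W^*$ is an equilibrium.

## 3 Learning the True Weights

### 3.1 A lower bound on the expected descent

**Theorem 1.** *Let $M\ge3J+12$ and $0<\lambda\le1$. For any data distribution, any $W$ at which $\mathrm{Cov}(Y)\succeq\lambda I$, and any $B\ge K$,*

$$\langle\nabla F,\mathbb E\,G^\#\rangle\ \ge\ \frac1K\|\nabla F\|^2-K\,\frac{\sqrt M}{B}\,H\,\|\nabla F\| .$$

*Proof.* See Supplemental Section A. □

The factor $H$ comes from the two-sample form of the gradient. Near the true weights, $H$ is bounded by a multiple of $\|\nabla F\|$, so a fixed batch size controls the second term all the way to the optimum.

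**Theorem 2.** *Let $p_{\rm data}=p_{W^*}$ and $\mathcal I^*\succeq\lambda I$, with $M$ and $\lambda$ as above. If $B\ge K\sqrt M$, then $W^*$ is exponentially stable for the mean flow. Moreover, let $\varepsilon>0$ and $\sum\alpha_k=\infty$. If the initial distance to $W^*$ and $\sum\alpha_k^2$ are small enough, SSD converges to $W^*$ with probability at least $1-\varepsilon$.*

*Proof.* See Supplemental Section A. □

### 3.2 Collapse below the threshold

**Theorem 3.** *There are absolute constants $\lambda_0,c,B_0>0$ with the following property. Let $M$ be a multiple of $6$ and let $B_0\le B\le c\sqrt M$. There is an RBM with $J=3$, weights $|W^*_{ij}|\le2$, uniform hidden marginal and $\mathcal I^*\succeq\lambda_0I$ such that, for $p_{\rm data}=p_{W^*}$:*

1. *Every neighborhood of $W^*$ contains a point from which the mean flow reaches weights $W$ with*
$$F(W)\ge cM/B^2,\qquad \min_hp_W(h)\le\exp(-cM/B^2).$$
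*From that point, SSD with a constant step-size $\alpha$ reaches such weights with probability tending to one as $\alpha\to0$.*
2. *With $\alpha_k=\alpha/k$, for any $\alpha>0$ and any initial point, SSD converges to $W^*$ with probability zero.*

*Proof.* See Supplemental Sections B and C. □

Consider all machines with three hidden units and $\mathcal I^*\succeq\lambda_0I$. By Theorems 2 and 3, the least batch size beyond which the truth always attracts is $\Theta(\sqrt M)$.

### 3.3 The mechanism

Informally, the machine consists of three independent fair bits, each copied noisily onto a third of the visible units. Its gradient responds strongly to the means and pairwise correlations of the bits, and only weakly to their parity.

The preconditioner $\mathcal P(G^TG)$ is computed from the batch that it multiplies. This dependence adds a term of order $1/B$ that responds to the parity. We arrange for this term to reinforce any imbalance between even and odd patterns. It moves the weights by order $1/B$. Summed over the visible layer, the movement changes the log-odds of the parity by order $M/B^2$.

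### 3.4 Discussion of potential issues

**Gaussian noise models.** Suppose the estimate were $g+N$, with $N$ symmetric. Monotonicity of subgradients would give

$$\langle g,\mathbb E(g+N)^\#\rangle=\tfrac12\,\mathbb E\langle g,(N+g)^\#-(N-g)^\#\rangle\ge0 .$$

No such model can exhibit Theorem 3. The actual noise is symmetric at $W^*$, but its skewness grows to first order away from $W^*$.

**The choice $B=2J$.** Let $J\ge3$ and $B_0\le2J\le c\sqrt M$. Add $J-3$ hidden units with zero weights to the machine of Theorem 3. As their biases tend to $-\infty$, the mean update and the loss converge locally uniformly to those of the three-unit machine. Hence, for every $\varepsilon>0$, some machine with $J$ hidden units has a starting point within $\varepsilon$ of the truth from which the loss rises to order $M/J^2$. The Fisher bound is lost in this extension.

**Scope.** The dependence on $J$ and $\lambda$ is not claimed to be sharp. The constants are not optimized, and the theorems do not predict failure at the sizes used for MNIST. Theorem 3 does not cover $B<B_0$, trained biases, or estimators that replace hidden samples by conditional means.

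## 4 Related Work

Muon [Jordan et al., 2024] combines the direction used by SSD with momentum. General analyses at fixed momentum, such as [Shen et al., 2025], leave a gradient error proportional to the noise level of the batch. For fixed $J$ this is of order $\sqrt{M/B}$, so they do not give exact recovery at any fixed batch size.

The closest work is that of Do, Dereich and Jentzen [2026]. They bound the mean square error of Muon by a multiple of the step-size plus $1/B$, and prove non-convergence for a scalar quadratic with skewed data. Karimireddy et al. [2019] gave an earlier failure of sign descent under asymmetric noise, and Dereich and Jentzen [2024] found a bias of order $1/B$ for Adam. In these works the bias comes from noise that is asymmetric at the minimizer. Here the minimizer is an exact equilibrium with symmetric noise, and the batch size decides its stability.

Xie [2026] and Paquette et al. [2026] compute the mean orthogonalized update in Gaussian settings. The critical batch size in the latter work governs the speed of learning. Contrastive Divergence has convergence problems of its own [Sutskever and Tieleman, 2010], but they come from inexact sampling, which is absent here.

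The proofs use classical tools: Lindeberg's replacement method, the concentration inequality of Esseen [1968], a net argument for the least singular value, Chetaev's method for instability, and a theorem of Pemantle [1990].

## 5 Discussion

The two-sample form of the RBM gradient makes the truth a fixed point of SSD, but stability requires a batch of order $\sqrt M$ in the worst case. The obstruction is the dependence between the gradient and its preconditioner. A familiar remedy is to compute them from independent batches, as Zhou et al. [2019] proposed for Adam. It remains open to find the sharp dependence on $J$ and to determine how much of the batch momentum can replace.

---

# Supplemental Material

## A Proofs of Theorems 1 and 2

Write $g=\nabla F$ and $R=\sqrt{MJ}$, so that $\|Y\|\le R$.

**Lemma 1.** *If a vector-valued function $f$ changes sign when $(v,h)$ and $(v',h')$ are exchanged, then $\|\mathbb Ef\|\le2H(\mathbb E\|f\|^2)^{1/2}$.*

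*Proof.* The two samples have the same conditional law of the hidden units, so their laws are at Hellinger distance $H$. Let $\pi$ be the law of the pair and $\pi'$ the law of the exchanged pair. Then $\|\sqrt\pi-\sqrt{\pi'}\|\le2H$. Apply Cauchy–Schwarz to

$$\mathbb Ef=\tfrac12\sum f\,(\sqrt\pi+\sqrt{\pi'})(\sqrt\pi-\sqrt{\pi'}).\qquad\square$$

**Replacement.** Let $Z_i=\sum_{k<i}Y_k-\sum_{k>i}Y_k$. Changing the signs of the summands one at a time, and using that the sharp operator is odd, gives

$$\mathbb E\,G^\#=\frac1B\sum_{i=1}^B\mathbb Ef(Z_i,Y_i),\qquad f(Z,Y)=\frac{(Z+Y)^\#-(Z-Y)^\#}2 .\tag{1}$$

Here $Y_i$ is independent of $Z_i$, and $f$ is odd in $Y$. Below, $Z$ is any one of the $Z_i$ and $\sigma$ is its least singular value.

**Taylor bounds.** Suppose $\sigma\ge8R$. For complex $|u|\le\sigma/(4R)$, put $S=(Z+uY)^T(Z+uY)$ and $S_0=Z^TZ$. Then $\|S_0^{-1/2}(S-S_0)S_0^{-1/2}\|_{S_\infty}\le9/16$. Hence

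$$S^{-1/2}=\frac2\pi\int_0^\infty(S+x^2I)^{-1}dx$$

is holomorphic in $u$ and has spectral norm at most $C/\sigma$. Since $\mathrm{tr}\,S^{1/2}=\mathrm{tr}(SS^{-1/2})$, the map $u\mapsto(Z+uY)^\#$ extends holomorphically with norm at most $C\|Z\|^3/\sigma^2$. By Cauchy's estimate, its Taylor terms of degree at least $k$, summed at $u=1$, have norm at most

$$C\|Z\|^3\sigma^{-2}(4R/\sigma)^k.\tag{2}$$

**Lemma 2.** *Assume the hypotheses of Theorem 1 and $\|g\|^2\le MJ^2/B$. For a unit vector $a\in\mathbb R^M$, let $\sigma_a$ be the least singular value of $(I-aa^T)Z$. Then*

$$\mathbb E(\sigma_a^2+M)^{-5}\le K(BM)^{-5}.$$

*Proof.* Let $d=3J+11$. Partition the rows into blocks $I$ of sizes between $d+1$ and $2(d+1)$. For each block, let $Q_I$ have $d$ orthonormal rows orthogonal to $a_I$, and let $\sigma_I$ be the least singular value of $Q_IZ_I$. Then $\sigma_a^2\ge\sum_I\sigma_I^2$.

At least half of the blocks satisfy $\|g_I\|^2\le K/B$. Fix such a block. Hoeffding's inequality, applied to each entry, gives $\mathbb E\|Z_I\|^{12}\le KB^6$.

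For a unit vector $w$, the vector $X=Q_IZ_Iw$ is a sum of $B-1$ independent terms. Each has norm at most $K$ and covariance at least $\lambda I$. By symmetrization and the bound $\cos x\le1-x^2/3$ on $[-1,1]$, each has characteristic function of modulus at most $e^{-\lambda\|y\|^2/3}$ for $\|y\|\le1/K$. Esseen's inequality states that

$$\mathbb P(\|X\|\le x)\le(Cx)^d\int_{[-1/x,1/x]^d}|\mathbb Ee^{i\langle y,X\rangle}|\,dy .$$

It gives $\mathbb P(\|X\|\le x)\le(Kx/\sqrt B)^d$ for $x\ge K$. After enlarging $K$, this holds for all $x\ge1$.

For $B^{-1/2}\le s\le1/K$, take an $s^2$-net of the unit sphere in $\mathbb R^J$. Then

$$\mathbb P(\sigma_I\le s\sqrt B)\le\mathbb P(\|Z_I\|>\sqrt B/s)+(3/s^2)^J(Ks)^{3J+11}\le Ks^{12}+(Ks)^{J+11}.$$

Thus this probability is at most $Ks^{11}$ for all $s\ge B^{-1/2}$. Integration gives $\mathbb E(\sigma_I^2+1)^{-5}\le KB^{-5}$. There are at least $M/K$ chosen blocks, and Jensen's inequality over them finishes the proof. □

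**Proof of Theorem 1.** Suppose first that $\|g\|^2\ge MJ^2/B$. By duality,

$$\langle g,G^\#\rangle\ge\tfrac12\|G\|_{S_1}^2-\tfrac12\|G-g\|_{S_1}^2 .$$

Since $\mathbb E\|G-g\|_{S_1}^2\le MJ^2/(2B)$, the expectation is at least $\|g\|^2/4$.

Otherwise Lemma 2 applies, $\sigma\ge\sigma_a$, and $\mathbb E\|Z\|^6\le K(BM)^3$. In particular $\mathbb P(\sigma<8R)\le KB^{-5}$. Let $\mathcal H(Z)$ be the Hessian of $\frac12\|\cdot\|_{S_1}^2$ at $Z$ if $\sigma\ge8R$, and zero if not.

The remainder $f(Z,Y)-\mathcal H(Z)Y$ is odd in $Y$. If $\sigma\ge8R$, it is bounded by (2) with $k=3$. If not, it is bounded by $J(\|Z\|+R)$. Apply Lemma 1 conditionally on $Z$, and then Cauchy–Schwarz:

$$\|\mathbb Ef(Z,Y)-\mathbb E\mathcal H(Z)g\|\le KH\Big(\frac{R^3}{BM}+\frac{\sqrt{BM}}{B^{5/2}}\Big)\le KH\frac{\sqrt M}B .\tag{3}$$

For the main term, split $g=g_\parallel+g_\perp$ along the column space of $Z$ and its complement. Then

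$$\|Z+ug\|_{S_1}=\|Z+ug_\parallel\|_{S_1}+\tfrac{u^2}2\,\mathrm{tr}\big(g_\perp^Tg_\perp(Z^TZ)^{-1/2}\big)+o(u^2).$$

The first term is convex in $u$, and $\|Z\|_{S_1}(Z^TZ)^{-1/2}\succeq I$. So $\langle g,\mathcal H(Z)g\rangle\ge\|g_\perp\|^2$ when $\sigma\ge8R$.

A unit vector $a$ is at distance at least $\sigma_a/\|Z\|$ from the column space of $Z$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ we have both $\sigma_a\ge\sqrt{BM}/K\ge8R$ and $\|Z\|\le K\sqrt{BM}$. Taking $a$ along each nonzero column of $g$ gives $\mathbb E\langle g,\mathcal H(Z)g\rangle\ge\|g\|^2/K$. Combine this with (1) and (3). □

**Proof of Theorem 2.** At $W^*$ we have $\mathrm{Cov}(Y)\succeq\mathcal I^*$. On a small ball around $W^*$, therefore, $\mathrm{Cov}(Y)\succeq\lambda I/2$, the loss is strongly convex, and $H^2\le F\le\|\nabla F\|^2/\lambda$. For $B\ge K\sqrt M$, Theorem 1 gives $\langle\nabla F,\mathbb EG^\#\rangle\ge F/K$ there. This proves exponential stability.

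Both $G^\#$ and the Hessian of $F$ are bounded. Until SSD leaves the concentric ball of half the radius,

$$\mathbb E[F(W_{k+1})\mid W_k]\le(1-\alpha_k/K)F(W_k)+C'\alpha_k^2,$$

where $C'$ depends on $M$ and $J$. The process $F(W_k)+C'\sum_{l\ge k}\alpha_l^2$, stopped at exit, is a nonnegative supermartingale. With small steps, $F$ is bounded away from zero at exit, so the maximal inequality makes the exit probability at most $\varepsilon$. Without exit, almost surely $F(W_k)$ converges and $\sum\alpha_kF(W_k)<\infty$. Hence $W_k\to W^*$. □

## B The Unstable Machine and Its Mean Update

### B.1 Construction

Choose a small absolute constant $\rho$. Then require $B$ and $M/B^2$ to be large in terms of $\rho$. Until the last step of Section C, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ do not depend on $\rho$. Dependence on $\rho$ is marked by a subscript. Put

$$m=M/6,\qquad n=\rho m,\qquad\eta=\rho/B .$$

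We may assume that $B^{-1/2}\le\rho$ and $n\eta^2\ge1/\rho$.

Let $s_j=2h_j-1$, $\chi=s_1s_2s_3$ and $(\beta_1,\beta_2,\beta_3)=(1,1,2)$. Divide the visible units into six groups $(j,\pm)$ of size $m$. Given $h$, a unit in group $(j,\pm)$ has log-odds

$$\mathrm{logit}\big(\rho(3\pm\beta_js_j)\big)-\eta\,\big(h_2\mathbf 1_{j=1}+h_1\mathbf 1_{j=2}\big).$$

This is affine in $h$, and it defines $\boldsymbol c$ and $W^*$. The weights are at most $\log5+O(\rho)<2$ in absolute value.

Summing out the groups $(1,\pm)$ leaves a function of $h_2$ alone. The groups $(2,\pm)$ leave a function of $h_1$ alone, and the groups $(3,\pm)$ leave a constant. Hence some $\boldsymbol b=O(n\eta)$ makes the hidden marginal equal to the uniform law, which we call $p$.

### B.2 Reduced coordinates

Consider $W=W^*+\delta$, where $\delta$ is a $6\times3$ matrix with each row repeated across its group, and $\|\delta\|\le\rho\eta$. By symmetry, $\nabla F$ and $\mathbb EG^\#$ also have equal rows within groups. Write their $6\times3$ versions as $\rho\bar g$ and $\rho\mu$. After rescaling time, the mean flow is $\dot\delta=-\mu$.

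Let $\rho\,a_\delta(h)\in\mathbb R^6$ list the activation probabilities of the groups, and let $a(h)=(3\pm\beta_js_j)_{j,\pm}$. Set

$$x_\delta(h)=a_\delta(h)h^T,\qquad x(h)=a(h)h^T,\qquad L=\mathrm{span}\{x(h)\}.$$

Then $x_\delta=x+O(\eta)$. Let $d_j=e_{(j,+)}-e_{(j,-)}$. The entries of $x$ are polynomials of degree at most two in $h$, so expanding in $\eta$ gives

$$\mathbb E_p[\chi x_0]=-\eta\,(T+O(\rho)),\qquad T=\tfrac14(d_1+d_2)e_3^T .\tag{4}$$

Let $q$ be the hidden marginal of $p_W$, and let $\xi=\log q-\mathbb E_p\log q$, normed in $L^2(p)$. The gradient of $\xi(h)-\xi(0)$ in $\delta$ is $nx_\delta(h)$. Therefore

$$\xi(h)-\xi(0)=n\big(\langle x_0(h),\delta\rangle+O(\|\delta\|^2)\big).\tag{5}$$

Define

$$\omega=\min(1,\|\xi\|),\qquad r=\mathbb E_qx-\mathbb E_px,\qquad t=\mathbb E_q\chi,\qquad D=\mathrm{KL}(p\|q)=\log\mathbb E_pe^\xi .$$

On this eight-point space, $\|q-p\|=O(\omega)$ and $D\asymp\omega\|\xi\|$. The entries of $x$ span the six functions $h_j$ and $h_jh_k$. Hence $\dim L=6$, and for every fixed function $\varphi$,

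$$\mathbb E_q\varphi-\mathbb E_p\varphi=t\,\mathbb E_p[\chi\varphi]+O(\|r\|\,\|\varphi\|).\tag{6}$$

**Decoding.** Given $h$, Chernoff's bound places the six group counts within a small fixed relative error of $na(h)$, except with probability $Ce^{-cn}$. On this event, comparing the counts of $(j,+)$ and $(j,-)$ recovers $h_j$. Call this decoder $\hat h(v)$. On the same event, the input to hidden unit $j$ has sign $s_j$ and magnitude at least $cn$, for every $\delta$ under consideration.

It follows that the law of $(v',h')$ is within total variation $Cm\|\delta\|e^{-cn}$ of $p_{W^*}(v,h)$. In particular,

$$\bar g=\mathbb E_qx_\delta-\mathbb E_px_0+O(\|\delta\|)=r+O(\eta\omega+\|\delta\|).\tag{7}$$

**Fisher information.** Under $p_{W^*}$, conditional independence gives, for every $M\times3$ matrix $A$,

$$\mathrm{Var}(v^TAh)\ge c\rho\,\mathbb E_p\|Ah\|^2\ge c\rho\|A\|^2 .$$

By decoding, $\mathbb E\,\mathrm{Cov}(vh^T\mid v)$ has trace at most $CMe^{-cn}$. Thus $\mathcal I^*\succeq c\rho I$. The total variation bound also gives $\mathrm{Cov}(Y)\succeq\mathrm{Cov}(v'h'^T)\succeq c\rho I$ for every $\delta$ under consideration.

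**Admissible points.** Call $\delta$ *admissible* if $0<\|\delta\|\le\rho\eta$ and $\sqrt n\|\delta\|\le\|\xi\|$. The chain rule for the joint laws gives $F\le D+Cn\|\delta\|^2$. So admissible points satisfy

$$\|\delta\|\le\eta\omega,\qquad H=O(\omega),\qquad\bar g=r+O(\rho\omega/B).\tag{8}$$

### B.3 The mean update

Let $\Pi=\mathbf 1\mathbf 1^T/3$ and $\Pi'=I-\Pi$. Then $N_0=\mathbb E_phh^T=\Pi+\Pi'/4$. Define

$$P_0=\mathcal P(N_0)=2\Pi+4\Pi',\qquad\Gamma=\tfrac12\,\mathbb E_p\big[\chi\,x(h)\,\mathcal P'(N_0)[hh^T]\big]P_0^{-1}.$$

**Lemma 3.** *Let $\delta$ be admissible. If $\|r\|\le B^{-1/2}$, then*

$$\mu=\Big(r+\frac tB\Gamma\Big)P_0+O\Big(\rho\|r\|+\frac{\rho\omega}B\Big).$$

*If $\|r\|>B^{-1/2}$, then $\|\mu\|\le C_\rho\|r\|$ and $\langle r,\mu\rangle\ge\|r\|^2/C_\rho$.*

*Proof.* For the second case, $\|G^\#\|\le3\|G\|$ gives $\|\mu\|\le C_\rho(\|\bar g\|+B^{-1/2})$. Theorem 1 gives $\langle\bar g,\mu\rangle\ge\|\bar g\|^2/C_\rho-C_\rho\|\bar g\|/B$. Both claims follow from (8) when $B$ is large.

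For the first case we evaluate each term of (1). A bar denotes the matrix of group averages divided by $\rho$. Put

$$z=\frac{\bar Z}{\sqrt B},\qquad A_0=\frac{Z^TZ}{36nB},\qquad A_1=\frac{Z^TY+Y^TZ}{36n\sqrt B},\qquad A_2=\frac{Y^TY}{36n}.$$

Since $\mathcal P$ is invariant under scaling,

$$\overline{f(Z,Y)}=\frac{\Psi(u)-\Psi(-u)}{2u}\bigg|_{u=B^{-1/2}},\qquad\Psi(u)=(z+u\bar Y)\,\mathcal P(A_0+uA_1+u^2A_2).$$

*Moment estimates.* In every fixed $L^k$,

$$\begin{gathered}z=O(1),\qquad\bar Y=x(h)-x(h')+O(\rho),\qquad A_0=N_0+O(\rho),\\ A_1=O(\rho),\qquad A_2=\tfrac12(hh^T+h'h'^T)+O(\rho).\end{gathered}\tag{9}$$

To prove these, we may draw the data pairs from $p_{W^*}(v,h)$. The total variation cost is exponentially small in $n$, while all the quantities are bounded by powers of $m$. Given the hidden states, the visible bits are then independent.

The conditional mean of $z$ is $B^{-1/2}$ times a sum of $2(B-1)$ independent bounded terms. Its expectation is $O(\sqrt B(\|r\|+\eta))=O(1)$. The remaining fluctuation of $z$, like that of $\bar Y$, is $O_\rho(m^{-1/2})$. This gives the first two estimates.

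For $A_2$, use $\|v\|^2=n(18+O(\rho))$, the same estimate for $v'$, and $v^Tv'=O(n\rho)$. For $A_1$, note that $Z^Tv$ has conditional mean $n\rho\sqrt B\,z^Ta_\delta(h)$ given $Z$ and $h$, and fluctuation $O(\|Z\|)=O(\sqrt{mB})$. The vector $Z^Tv'$ is treated in the same way.

Finally, write $A_0=\rho z^Tz/36+A'$, where $36\rho BA'$ is the sum over groups of the empirical covariances of the rows of $Z$. Given the hidden states, the rows in a group are i.i.d. The conditional mean of $A'$ is $\frac1{2B}\sum hh^T+O(\rho)$, summed over the samples in $Z$. Also $\mathbb E_qhh^T=N_0+O(\|r\|)$. Thus $A'$ equals $N_0+O(\rho)$ plus a fluctuation of size $O_\rho(B^{-1/2})$ in every fixed $L^k$. This proves (9).

*Remainders.* The event $\mathcal G=\{\|A'-N_0\|\le C\rho\}$ depends only on $Z$ and fails with probability $O_\rho(B^{-6})$. On $\mathcal G$ we have $A_0\succeq I/8$, so $\sigma^2\ge4nB\ge64R^2$. On matrices $\succeq I/8$, the map $\mathcal P$ and its derivatives have polynomial growth.

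Let $\Psi_k$ be the Taylor coefficients of $\Psi$. On $\mathcal G$ use (2) with $k=5$, and off $\mathcal G$ use $\|f\|\le3(\|Z\|+R)$. Both remainders are odd in $Y$, so Lemma 1 and (8) give

$$\mathbb E\,\overline{f(Z,Y)}=\mathbb E[\mathbf 1_{\mathcal G}\Psi_1]+\frac1B\mathbb E[\mathbf 1_{\mathcal G}\Psi_3]+O_\rho(\omega/B^2).\tag{10}$$

*The linear term.* We have $\Psi_1=\bar Y\mathcal P(A_0)+z\mathcal P'(A_0)[A_1]$. Averaging over $Y$ replaces $\bar Y$ by $\bar g$ and $A_1$ by $\rho(z^T\bar g+\bar g^Tz)/36$. Hence

$$\mathbb E[\mathbf 1_{\mathcal G}\Psi_1]=\bar gP_0+O(\rho\|\bar g\|).$$

*The cubic term.* Apart from $\bar Y\mathcal P'(A_0)[A_2]$, every term of $\Psi_3$ contains $A_1$. By (9), $\mathbf 1_{\mathcal G}\Psi_3$ is within $O(\rho)$ in $L^2$ of

$$\Phi=\tfrac12\big(x(h)-x(h')\big)\,\mathcal P'(N_0)[hh^T+h'h'^T].$$

Both expressions change sign when the two samples are exchanged. By Lemma 1, their means differ by $O(\rho\omega)$.

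The law of $h'$ is within $O(\|\delta\|)$ of $p$. The two terms of $\Phi$ that involve both $h$ and $h'$ have total mean $O(\|r\|+\|\delta\|)$. Applying (6) to the other two gives

$$\mathbb E\Phi=t\Gamma P_0+O(\|r\|+\|\delta\|).$$

Substitute these estimates in (10) and use (8). □

### B.4 The unstable direction

**Lemma 4.** *There are a matrix $U\perp L$ and a number $\nu>0$, independent of $\rho$, $B$ and $M$, such that $UP_0^{-1}-\nu T\in L$ and $\kappa:=\langle U,\Gamma\rangle>0$.*

*Proof.* Let $\phi_0=\mathbf 1_6/18$ and $\phi_j=d_j/(2\beta_j)$. These vectors are orthogonal, with $a(h)^T\phi_0=1$ and $a(h)^T\phi_j=s_j$. Define

$$U_j=(\phi_j-\phi_0)e_j^T,\qquad S_{jk}=(\phi_j+\phi_0)e_k^T-(\phi_k+\phi_0)e_j^T\quad(j<k).$$

These six independent matrices are orthogonal to $L$, because $(s_j-1)h_j=0$ and $s_j+1=2h_j$. The matrices whose columns are orthogonal to $\phi_0,\dots,\phi_3$ supply the other six dimensions of $L^\perp$.

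Use the inner product $[X,X']=216\langle XP_0^{-1},X'\rangle=54\langle X(I+\Pi),X'\rangle$. We have $54\|\phi_0\|^2=1$, and the numbers $\Lambda_j=54\|\phi_j\|^2$ are $27$, $27$ and $27/4$. Direct calculation gives

$$[U_j,U_l]=\Big(\frac{4\Lambda_j}3+1\Big)\mathbf 1_{j=l}+\frac13,\qquad[S_{jk},U_l]=\Big(\frac{\Lambda_j}3+1\Big)\mathbf 1_{j=l}-\Big(\frac{\Lambda_k}3+1\Big)\mathbf 1_{k=l}.$$

Let $U$ be $S_{13}+S_{23}$ minus its projection, in this inner product, on the span of the $U_j$. By the symmetry $1\leftrightarrow2$,

$$U=S_{13}+S_{23}+\gamma(U_1+U_2)+\gamma'U_3 .$$

With $\zeta=2\gamma+\gamma'$, the orthogonality conditions are

$$37\gamma+\zeta/3=-10,\qquad10\gamma'+\zeta/3=13/2 .$$

They give $(1+\frac2{111}+\frac1{30})\zeta=\frac{81}{740}$, so $\zeta>0$.

Both $UP_0^{-1}$ and $T$ are orthogonal to the $U_j$, to $S_{12}$, and to the six further dimensions of $L^\perp$. Against each of $S_{13}$ and $S_{23}$, their inner products are $\frac12\langle UP_0^{-1},U\rangle$ and $\frac14$ respectively. So $\nu=2\langle UP_0^{-1},U\rangle$ has the first property.

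It remains to compute $\kappa$. Between eigenspaces of $N$ with eigenvalues $\sigma_1^2$ and $\sigma_2^2$, the derivative of $N^{-1/2}$ multiplies by $-1/(\sigma_1\sigma_2(\sigma_1+\sigma_2))$. At $N_0$, the factors for $(\Pi,\Pi)$, $(\Pi,\Pi')$ and $(\Pi',\Pi')$ are $-\frac12$, $-\frac43$ and $-4$. Let $\ell=h_1+h_2+h_3$, so that $h^T\Pi h=\ell^2/3$. Modulo scalar multiples of $h$,

$$P_0^{-1}\mathcal P'(N_0)[hh^T]\,h\equiv-\Big(\frac{4\ell}3-\frac{5\ell^2}{18}\Big)\Pi h-\Big(2\ell-\frac{4\ell^2}9\Big)\Pi'h\equiv\frac{\ell^2(4-\ell)}{18}\mathbf 1 .$$

Multiples of $h$ contribute nothing, since $a(h)^TUh=0$. Thus

$$\kappa=\tfrac1{36}\,\mathbb E_p\big[\chi\,\ell^2(4-\ell)\,a(h)^TU\mathbf 1\big].$$

The terms $a^TS_{jk}\mathbf 1=s_j-s_k$ contribute zero by symmetry. Also $a^TU_j\mathbf 1=s_j-1$, and

$$\mathbb E_p[\chi(s_j-1)\ell^2(4-\ell)]=\tfrac14(0-2\cdot3+8)=\tfrac12 .$$

Therefore $\kappa=\zeta/72>0$. □

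## C Proof of Theorem 3

Let $\psi(D)=D+\sqrt D$, so that $\psi(D)\asymp\|\xi\|$ and $\psi'(D)\asymp1/\omega$. For a small absolute constant $\theta$, define

$$y=-\langle UP_0^{-1},\delta\rangle,\qquad V=y-\frac{\theta B}n\psi(D).$$

Along the flow, $\dot D=-n\langle\mathbb E_qx_\delta-\mathbb E_px_\delta,\mu\rangle$. Hence

$$\dot V=\langle U,\mu P_0^{-1}\rangle+\theta B\psi'(D)\,\langle r+O(\eta\omega),\mu\rangle .\tag{11}$$

**Step 1: growth of $V$.** We claim that, if $\delta$ is admissible and $\mathbb E_p[\chi\xi]>0$, then

$$\dot V\ge c_1(\|\mu\|+\omega/B)\tag{12}$$

for an absolute constant $c_1$.

We have $\mathbb E_q\xi=D+\mathrm{KL}(q\|p)\ge c\omega\|\xi\|$. By (6), $t\,\mathbb E_p[\chi\xi]\ge\|\xi\|(c\omega-C\|r\|)$. It follows that

$$t\ge c\omega-C\|r\| .$$

Indeed, when the bracket is positive this follows from $0<\mathbb E_p[\chi\xi]\le\|\xi\|$. Otherwise it follows from $t=O(\omega)$, after enlarging $C$.

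Suppose $\|r\|\le B^{-1/2}$. Since $r\in L$ and $U\perp L$, Lemma 3 gives

$$\langle U,\mu P_0^{-1}\rangle=\frac{\kappa t}B+O\Big(\rho\|r\|+\frac{\rho\omega}B\Big)\ge\frac{c\omega}B-C\rho\|r\| .$$

Since $P_0\succeq2I$, it also gives $\langle r+O(\eta\omega),\mu\rangle\ge\|r\|^2-C\omega^2/B^2$. By (11),

$$\dot V\ge(c-C\theta)\frac\omega B+c\theta\frac{B\|r\|^2}\omega-C\rho\|r\| .$$

Fix $\theta$ so that the first coefficient is positive. We have $2\|r\|\le\omega/B+B\|r\|^2/\omega$ and $\|\mu\|\le C(\|r\|+\omega/B)$. So (12) holds when $\rho$ is small.

Suppose instead $\|r\|>B^{-1/2}$. Lemma 3 and $\psi'\ge1$ give $\dot V\ge(\sqrt B/C_\rho-C_\rho)\|r\|$. For large $B$ this exceeds $\|\mu\|+\omega/B$.

**Step 2: an invariant region.** Let $c_2=\min(c_1,\|U\|/8)$ and

$$\mathcal C=\{\delta:\ 0<\|\delta\|\le\rho\eta,\ \ V>c_2\|\delta\|\}.$$

In $\mathcal C$ we have $y>c_2\|\delta\|$, and $V>0$ forces $\|\xi\|/n=O(\|\delta\|/B)$. By (5), $\langle x(h),\delta\rangle=O(\|\delta\|/B)$ for every $h$. Lemma 4 then gives $-\nu\langle T,\delta\rangle=y+O(\|\delta\|/B)$. By (4) and (5),

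$$\|\xi\|\ge\mathbb E_p[\chi\xi]=n\eta\big(-\langle T,\delta\rangle+O(\rho\|\delta\|)\big)\ge c\,n\eta\|\delta\| .\tag{13}$$

Since $\sqrt n\,\eta\ge\rho^{-1/2}$, every point of $\mathcal C$ is admissible and satisfies (12). Thus both $V$ and $V-c_2\|\delta\|$ increase along the flow in $\mathcal C$.

Since $V\le C\|\delta\|$, a trajectory in $\mathcal C$ stays away from zero. By (13) and (12), $\dot V$ stays bounded below by a positive number. As $V$ is bounded on $\mathcal C$, the trajectory reaches $\|\delta\|=\rho\eta$ in finite time.

**Step 3: starting near the truth.** Take $\delta=-\varepsilon U$ with $\varepsilon>0$ small. Then $y\ge\|U\|\|\delta\|/4$. Since $U\perp L$, (5) gives $\|\xi\|=O(n\eta\|\delta\|)$. Therefore

$$V\ge(\|U\|/4-C\rho)\|\delta\|,$$

and $\delta\in\mathcal C$.

**Step 4: conclusions.** At $\|\delta\|=\rho\eta$, (13) gives $\|\xi\|\ge c\rho^4M/B^2$. From now on we absorb the fixed number $\rho$ into the constants. Since $q=e^{\xi-D}/8$ and $\mathbb E_p\xi=0$, some pattern $h^\circ$ has $q(h^\circ)\le\exp(-cM/B^2)$.

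The visible event $\{\hat h(v)=h^\circ\}$ has data probability at least $1/9$ and model probability at most $q(h^\circ)+Ce^{-cn}$. The data-processing inequality gives $F\ge cM/B^2-\log2$. Since $M/B^2$ is large, the constant term can be absorbed.

On a fixed time interval, SSD converges in probability to the mean flow as $\alpha\to0$. This follows from Doob's and Gronwall's inequalities, because the mean update is smooth and $G^\#$ is bounded. After reducing $c$, this proves part 1.

For part 2, let $\mathcal A$ be the Jacobian of the mean flow at $W^*$. Near zero in $\mathcal C$, (12) and (13) give $\dot V\ge\beta V$ for some $\beta>0$. Fix a time $\tau$ and let $\varepsilon\to0$ in Step 3. This gives $\|e^{\tau\mathcal A}U\|\ge ce^{\beta\tau}$ for every $\tau\ge0$. So $\mathcal A$ has an eigenvalue with positive real part.

Theorem 1 of Pemantle [1990] concerns stochastic approximations with a $C^2$ mean field, steps of order $1/k$, and bounded martingale-difference noise $e$. It states that an equilibrium with such an eigenvalue is the limit with probability zero, provided $\mathbb E\langle e,u\rangle^+$ is bounded below near the equilibrium, uniformly over unit vectors $u$.

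Near $W^*$, the update $G^\#$ takes the value $0$ and each value $e_ie_j^T/B$ with probabilities bounded below. Its variance in every unit direction is therefore bounded below. The noise is centered and bounded, so Pemantle's condition holds. This proves part 2. □
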